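# THE NUMBER OF DEADLOCKS MET IN SOLVING GAMES BY DIFFERENTIAL EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite-time method of Gelashvili, Tutberidze and Iordanishvili solves a symmetric matrix game by alternating piecewise linear descent with arcs of the Brown–von Neumann equation. In a game of order $n$ it uses $O(\lambda^n/\sqrt n)$ such arcs, where $\lambda=3\sqrt3/2=2.598\ldots$. We prove that this base cannot be lowered. For every large $n$ and every $T>0$ there are a game with largest payoff 1 and an initial strategy from which every run either contains a Brown–von Neumann arc lasting longer than $T$ or contains at least $\lambda^{n-o(n)}$ such arcs.

*2020 Mathematics Subject Classification.* 90C05, 91A05, 52B05, 68Q25.

*Key words and phrases.* Symmetric matrix game, Brown–von Neumann equation, deadlock, lower bound, upper bound theorem.

## 1. Introduction

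Brown and von Neumann [2] found a differential equation whose solutions approach the optimal strategies of a symmetric matrix game. Gelashvili, Tutberidze and Iordanishvili [1] combined it with a piecewise constant field and obtained a finite method. The new field leads to a deadlock, and the old equation leads out of it. The method terminates because no deadlock is met twice, and the proof in [1] bounds the number of alternations by $4^n$. We know of no earlier lower bound for this method.

For related algorithms, long runs are well known. Klee and Minty [5] made the simplex method visit $2^n$ vertices of an $n$-polytope with $2n$ facets; see [6] for the general construction. Exponential examples also exist for the Lemke–Howson method [8], where they come from dual cyclic polytopes, and for Wolfe's nearest point method [9]. An $n$-polytope with $2n$ facets can have about $2.598^n$ vertices, many more than the cube of [5]. How many of them an edge path can visit in monotone order is a classical question (see [7]).

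In the present paper we determine the worst-case exponent of the method of [1]. It equals the exponent of the largest possible number of vertices, even though the matrix must be skew-symmetric and must itself generate every choice of direction. The lower bound does not depend on where the Brown–von Neumann arcs are stopped, provided that their durations do not exceed a bound fixed in advance. Some restriction of this kind is necessary (Section 7).

Throughout, $A$ is a skew-symmetric matrix of order $n$, $Y$ is the simplex of mixed strategies, $u_i(y)=(Ay)_i$, and $\mathbf 1$ is a vector of ones. The *best response function* $\beta(y)=\max_i u_i(y)$ is nonnegative and vanishes exactly at the optimal strategies.

## 2. The Method and the Number of Its Escapes

The Brown–von Neumann equation is

$$\dot y_j=u_j(y)^+-\Phi(y)\,y_j,\qquad \Phi=\sum_i u_i^+,\qquad u^+=\max\{u,0\}. \tag{1}$$

Divide $Y$ into *strata*, putting two strategies together if they have the same support and the same set of indices $i$ with $u_i=\beta$. The function $\beta$ is affine on each stratum. If it is constant, the stratum is a *deadlock*. This is equivalent to Definition 5.3 of [1]; see Proposition 6.1 there. On any other stratum let $v(y)$ be the unit vector of steepest descent of $\beta$ parallel to the stratum. Along a solution of

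$$\dot y=v(y) \tag{2}$$

zero coordinates stay zero and best responses stay best. Hence the solution reaches a deadlock after fewer than $n$ segments. We call it a *descent*.

A *run* of the method descends to a deadlock point. If this point is not optimal, the run follows (1) from it and stops at some moment when $\beta$ is below its value at the deadlock. We call this arc an *escape*. Then the run descends again, and so on.

By the upper bound theorem [3], [4, Chapter 8], an $n$-polytope with at most $2n$ facets has at most

$$U(n)=\binom{\lfloor 3n/2\rfloor}{n}+\binom{\lceil 3n/2\rceil-1}{n}\asymp\frac{\lambda^n}{\sqrt n},\qquad \lambda=\frac{3\sqrt3}{2},$$

vertices. The dual cyclic polytope is simple and attains this number.

**Proposition 2.1.** *Every run in a game of order $n$ has fewer than $U(n)$ escapes.*

*Proof.* The graph of $\beta$ over the closure of a stratum is a bounded face of $\{(y,w):y\in Y,\ Ay\le w\mathbf 1\}$. So the value of $\beta$ on a deadlock is the height of a vertex of this polyhedron. Successive escapes start at strictly decreasing heights. For $c>\max|A_{ij}|$, the projective map $(y,w)\mapsto y/(w+c)$ sends the vertices to the nonzero vertices of the polytope $\{x\ge0:(A+c\mathbf 1\mathbf 1^T)x\le\mathbf 1\}$. □

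Our main result shows that the exponent here is exact.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. For every sufficiently large $n$ and every $T>0$ there exist a skew-symmetric matrix $A$ of order $n$ with $\max|A_{ij}|=1$, and non-optimal deadlock points $y^0,\dots,y^L$ with*

$$L\ge\lambda^{\,n-Cn\log\log n/\log n},$$

*such that for every $i<L$:*

- *$\beta$ strictly decreases on $[0,T]$ along the solution of* (1) *starting at $y^i$;*
- *at whatever moment of $(0,T]$ this solution is stopped, the following descent ends at $y^{i+1}$.*

*In particular, every run from $y^0$ has an escape lasting longer than $T$ or has at least $L$ escapes.*

## 3. Idea of the Construction

As in many lower bounds for pivoting rules (see [10]), we build a counter. Each digit is a point of a polyhedron whose dimension $m$ is of order $\log n$ and which has about $\lambda^m$ vertices. These vertices are the values of the digit. A digit costs $m$ pure strategies, and all the control equipment together costs $O(n/\log n)$.

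An escape pushes all digits off their vertices. The following descent must put most of them back and move the others to prescribed vertices, which need not be adjacent to the old ones. We first do this with a force that depends on time. A short oscillating force, the *shake*, pins every digit that is near a vertex to that vertex, without knowing which vertex it is. The use of walls to remove uncertainty of position resembles sensorless manipulation [11].

We then produce this force from a constant gradient by means of *pendulums*. A pendulum is a variable that travels between two stops and exerts a constant force on the digits after its arrival. The escape selects which pendulums travel, because (1) makes a zero coordinate positive only if its payoff is positive.

## 4. Passage from a Polyhedron to a Symmetric Game

Let $\delta>0$. Give the space of points $z=(x,\zeta)\in\mathbb R^p\times\mathbb R^{K-1}$ the norm

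$$\|z\|^2=\delta^2\Big(|x|^2+\frac{(\mathbf 1\cdot x)^2}{K}\Big)+|\zeta|^2, \tag{3}$$

where $|\cdot|$ is the Euclidean norm. A *triangular system* attaches to each $i\in\{1,\dots,p\}$ an affine function of $z$ that does not depend on $x_1,\dots,x_i$. The index 1 carries the *gain* $H$. Each other index is either a *gate* and carries a *sensor* $\sigma_i$, or carries a *wall* $\ell_i$. Put $g_i=0$ for gates and $g_i=1$ otherwise.

The functions $x_i$ and $\ell_i$ are the *constraints*, and $P$ is the polyhedron on which they are all nonnegative. The *ascent* in $P$ is the motion whose velocity is the gradient of $H$, in the norm (3), on the subspace that preserves all currently tight constraints. A tight constraint thus stays tight.

**Proposition 4.1.** *Take a triangular system, a closed ball $\mathcal B$, numbers $T>0$ and $n>p+K$, and a sufficiently small $\varepsilon>0$. There exist a skew-symmetric $A$ of order $n$ with $\max|A_{ij}|=1$, an affine injection $z\mapsto y(z)$, and affine functions $\tilde H,\tilde\ell_i$ with coefficients within $\varepsilon$ of those of $H,\ell_i$, such that the following hold for the perturbed polyhedron $\tilde P$.*

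(i) *On $\tilde P\cap\mathcal B$, $y(z)$ is a non-optimal mixed strategy, and $\beta(y(z))$ is a strictly decreasing affine function of $\tilde H(z)$. There, the ascent of $\tilde H$ is mapped to the descent* (2) *up to a change of time, and its rest points correspond to deadlock points.*

(ii) *For $z^0\in\tilde P\cap\mathcal B$, the solution of* (1) *from $y(z^0)$ has the form $y(z(\varepsilon t/T))$ on $[0,T]$, where $|z'(\tau)-(g,0)|\le\varepsilon$ for $0\le\tau\le\varepsilon$. A gate variable $x_i$ that vanishes at $z^0$ stays zero if $\sigma_i(z^0)\le-1$, and is positive for $0<\tau\le\varepsilon$ if $\sigma_i(z^0)\ge1$.*

*Proof.* Let $F_1=-H$, and let $F_i=-\ell_i$ or $F_i=\sigma_i$ for $i>1$. Take a small $q>0$ and put

$$q_i=q^{p+1-i},\qquad h=q^{p+1},\qquad c=\varepsilon\delta/T.$$

Let $B=\{p+1,\dots,p+K\}$, and let $\iota$ be a linear isometry of $\mathbb R^{K-1}$ onto $\mathbf 1^\perp\subset\mathbb R^B$. Define

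$$y_i=h\delta x_i\quad(i\le p),\qquad y_B=\frac{1-h\delta\,\mathbf 1\cdot x}{K}\,\mathbf 1+h\,\iota\zeta,\qquad y_i=0\quad(i>p+K).$$

This map turns lengths in the norm (3) into Euclidean lengths, multiplied by $h$. Above the diagonal of $A$ put

$$A_{ij}=\frac{cq_i}{\delta}\frac{\partial F_i}{\partial x_j}\quad(i<j\le p),\qquad A_{iB}=ch\big(g_i+q_iF_i(0)\big)\mathbf 1+cq_i\,\iota\nabla_\zeta F_i\quad(i\le p),$$

together with $A_{BB}=0$ and $A_{ij}=1$ for $i<j$, $j>p+K$. For small $q$ the largest absolute value of an entry is 1.

Since $h/q_i\le q$, and $q_j/q_i\le q$ for $j<i$, substitution gives

$$u_i=ch(g_i+q_i\tilde F_i)\ \ (i\le p),\qquad u_i=O(hq)\ \ (i\in B),\qquad u_i<0\ \ (i>p+K) \tag{4}$$

on bounded sets of $z$. Here $\tilde F_i-F_i$ is affine with coefficients $O(q)$. Put $\tilde H=-\tilde F_1$ and $\tilde\ell_i=(u_1-u_i)/(chq_i)$. These functions tend to $H$ and $\ell_i$ as $q\to0$.

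For small $q$ and $z\in\tilde P\cap\mathcal B$ we have $y_B>0$ and $\beta=u_1=ch(1-q_1\tilde H)>0$. The best responses are 1 and the indices of the tight walls. Hence the directions parallel to the stratum of $y(z)$ correspond exactly to the directions preserving the tight constraints. This proves (i).

Under (1) the coordinates with $i>p+K$ stay zero. In the time $\tau=ct/\delta=\varepsilon t/T$, (4) gives

$$x_i'=(g_i+q_i\tilde F_i)^+-O(h)\,x_i,\qquad \zeta'=O(q).$$

For small $\varepsilon$ and $q$, a sensor with $|\sigma_i(z^0)|\ge1$ has $\tilde F_i$ of the same sign throughout $[0,\varepsilon]$. This proves (ii). □

## 5. Construction of a Counter and of the Force That Drives It

Fix $m\ge4$ and $k\ge32m^3$, and put

$$R=U(m-2),\quad J=256m^5+2+2k+2R,\quad N_0=256m^5+6,\quad K=3J+2,\quad D=4J+m+2.$$

The vector $x\in\mathbb R^p$, where $p=D+2J+km$, consists of $D$ *idle* variables, then $2J$ gate variables, then $k$ *digits* $\xi_1,\dots,\xi_k\in\mathbb R^m$. We write $\xi=(\xi_1,\dots,\xi_k)$.

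**The digits.** Take a prism over a simple $(m-2)$-polytope with $2(m-2)$ facets and $R$ vertices. After an affine map it has the form $\{\xi'\ge0:M\xi'\le\mathbf 1\}$, with $M$ square of order $m-1$. After a dilation we also have $M\mathbf 1<\mathbf 1$. Put

$$Q=\{(\xi',\eta)\in\mathbb R^m_+:\ M\xi'\le(1+\eta)\mathbf 1\},\qquad \mathcal Q=\mathbb R_+^{D+2J}\times Q^k.$$

The polyhedron $Q$ is simple, and each of its constraints strictly increases in the direction $\mathbf 1$. Its face $\eta=0$ is the prism.

Let $V_0,\dots,V_{R-1}$ be the vertices of one base of the prism, and let $V_R$ be a vertex of the other. There is an affine function $\phi$ equal to 0 on the first base and to 1 on the second. We may therefore choose a linear function $\vartheta$, and the numbering, so that $\vartheta(V_0)<\dots<\vartheta(V_R)$.

A *state* is a vector $X=(V_{r_1},\dots,V_{r_k})$. Unless all $r_b$ equal $R$, its *position* is the least $a$ with $r_a<R$, and its *value* is $r=r_a$. Its *successor* $X'$ is obtained by changing the digits $b<a$ to $V_0$ and the digit $a$ to $V_{r+1}$. Starting from $(V_0,\dots,V_0)$, successors run through all $(R+1)^k$ states. Below, $X$ always denotes a state that has a successor.

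Position and value can be recognized by affine functions. The function

$$\tfrac12-\phi(\xi_a)-\sum_{b<a}\big(1-\phi(\xi_b)\big)$$

is positive at $X$ if the position is $a$, and negative otherwise. For $r<R$, take an affine $\psi_r$ that is positive at $V_r$ and negative at the other vertices of the first base. Add a multiple of $\phi$ to make $\psi_r(V_R)=0$. For large $\Lambda$, the function $\sum_b\Lambda^{-b}\psi_r(\xi_b)$ is positive at $X$ if the value is $r$, and negative otherwise.

**The ideal path.** Suppose that some $N_0$ gates are declared *open* and the others *closed*. Define a path $\bar x(t)$, $0\le t\le5$, as follows. Idle variables and closed gates are zero, and open gates equal $\min\{t,1\}$. The digits move linearly between these points:

- at $t=0$ they form $X$, and at $t=1$ they form $X+\mathbf 1$;
- at $t=2$ and $t=3$ the digit $a$ is $V_r+\mathbf 1$, and the others are as in $X'$;
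- at $t=4$ and $t=5$ they form $X'$.

There is a linear function $\Theta$ such that, for every $X$,

$$\Theta(\bar\xi(t))-\Theta(X)\ge(30N_0+6)\min\{t,1\}\qquad(0\le t\le5). \tag{5}$$

Indeed, it suffices to check $t=1,2,4$. For large $\Lambda$, the function $\sum_b\Lambda^b\vartheta(\xi_b)$ works at $t=4$. Adding a large multiple of $\sum_b\eta_b$, which vanishes on states, takes care of $t=1,2$.

**Motion under a force.** Let $\Pi$ be the Euclidean projection onto the directions of a face of $\mathcal Q$. In the norm $(|x|^2+(\mathbf 1\cdot x)^2/K)^{1/2}$, the gradient of $f\cdot x$ on this face is

$$\Pi(f+\mu\mathbf 1),\qquad \mu=-\frac{\mathbf 1\cdot\Pi f}{K+\mathbf 1\cdot\Pi\mathbf 1}. \tag{6}$$

In particular, if $\Pi w=w$, then the force $f=w+(\mathbf 1\cdot w/K)\mathbf 1$ produces the velocity $w$.

An *$\alpha$-motion* under a force $f(t)$ is a continuous piecewise linear path $x(t)$, together with a set of *held* constraints of $\mathcal Q$ that can only grow with time, such that:

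1. the held constraints are those tight on some nonempty face of $\mathcal Q$;
2. at $x(t)$ all constraints are at least $-\alpha$, and the held ones are at most $\alpha$;
3. the integral of the Euclidean distance between $\dot x$ and the vector (6) for this face is at most $\alpha$.

**The shake.** Split the digits into $32m^3$ groups, each of at most $k/(16m^3)$ digits. A *shake of size $\rho$* lasts one unit of time and consists of $32m^4$ rounds, $m$ for each group. Each round has $4m$ steps of equal duration, and the force is constant in each step.

In round $j=0,1,\dots$ put $\rho_j=(12m^2)^j\rho$ and $I=2m\rho_j$. The force acts only on the digits of the group concerned. On each of them its integrals over the successive steps are

$$Ie_i,\ -Ie_i,\ -Ie_i,\ Ie_i\qquad(i=1,\dots,m),$$

where $e_i$ are the coordinate vectors. Put $\kappa=(12m^2)^{32m^4}$.

**Lemma 5.1.** *Let $\rho$ be small, and let $\alpha$ be small in terms of $\rho$. In an $\alpha$-motion under a shake of size $\rho$, no digit or gate moves by more than $\kappa\rho$. If a digit starts within $\rho$ of a vertex $V$ of $Q$, then at the end all its constraints through $V$ are held.*

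*Proof.* The projection $\Pi$ acts on each digit separately. Since $K\ge k$, the integral of $|\mu|$ over one step is at most

$$\frac1K\cdot\frac{k}{16m^3}\cdot\sqrt m\,I\le\frac{I}{16m^{5/2}}.$$

So the term $\mu\Pi\mathbf 1$ moves a digit or gate by at most $I/(4m)$ in a round. The whole displacement within round $j$ is at most $5mI+\alpha\le\rho_{j+1}-\rho_j$. This proves the first assertion. It also shows that our digit begins round $j$ within $\rho_j$ of $V$. As $\kappa\rho$ is small, only constraints through $V$ can be held on it.

Consider a round of its group. Suppose that some constraint $\ell$ through $V$ is not yet held, and that no new constraint of this digit becomes held in the round. By simplicity, $\Pi\nabla\ell\ne0$. Let $\mathbf n$ be the unit vector in this direction, and choose $i$ with $|\mathbf n\cdot e_i|\ge1/m$. Apart from $\mu$ and the error, each completed block of four steps produces no displacement. Thus after the first or third step of block $i$, the digit $\xi_b$ satisfies

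$$\mathbf n\cdot(\xi_b-V)\le\rho_j-\frac Im+\frac I{4m}+\alpha=-\frac{\rho_j}2+\alpha.$$

But $\ell$ equals $|\Pi\nabla\ell|\,\mathbf n\cdot(\xi_b-V)$ plus a linear combination of held constraints, and this combination is $O(\alpha)$. For small $\alpha$ we get $\ell<-\alpha$, a contradiction. Hence $m$ rounds suffice to hold all $m$ constraints through $V$. □

**The force.** We now define $f(t)$ for $0\le t<5$. Its idle components are zero. Its other components are as follows, where $N=km+N_0$.

- On $[0,1)$ they all equal $1+N/K$. Call this force $f_0$.
- On $[1,2)$ they are those of $w+(\mathbf 1\cdot w/K)\mathbf 1$, where $w=d\bar x/dt$. This depends only on the position $a$.
- On $[2,3)$ the force is a shake of size $\rho'$.
- On $[3,4)$ put $w_r=V_{r+1}-V_r-\mathbf 1\in\mathbb R^m$. The force is $w_r+(\mathbf 1\cdot w_r/K)\mathbf 1$ on every digit and $\mathbf 1\cdot w_r/K$ on every gate. This depends only on the value $r$.
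- On $[4,5)$ the force is a shake of size $\rho''$.

**Proposition 5.2.** *For every $\omega>0$ one can choose $\rho',\rho'',\alpha>0$, independently of $X$ and of the open gates, with the following property. Consider an $\alpha$-motion under $f$ on $[1,t^*]$, where $t^*\le5$. Suppose that $|x(1)-\bar x(1)|\le\alpha$, and that exactly the idle variables and closed gates are held at time 1. Then $|x-\bar x|\le\omega$ throughout. If $t^*=5$, every digit is finally held at its vertex in $X'$.*

*Proof.* We take $\rho''$ small, then $\rho'$ much smaller, then $\alpha$ much smaller still. The implied constants below are independent of these three numbers.

On $[1,2]$ the ideal digits move from interior points of $Q$ to points of $Q$. Their constraints are therefore at least a positive constant times $2-t$. Until a new constraint is held, (6) equals $d\bar x/dt$, so $|x-\bar x|\le2\alpha$. Thus nothing new is held before time $2-O(\alpha)$. The force is bounded on this interval, so $|x-\bar x|=O(\alpha)$ on all of it.

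By Lemma 5.1, the first shake holds every digit $b\ne a$ at its vertex in $X'$. The digit $a$ and the open gates move by at most $\kappa\rho'$, so none of their constraints becomes held.

On the resulting face, the force of $[3,4)$ again produces the velocity $d\bar x/dt$. The argument used on $[1,2]$ gives $|x-\bar x|=O(\rho')$ on $[3,4]$. So the digit $a$ starts the second shake within $\rho''$ of $V_{r+1}$, and Lemma 5.1 completes the proof. □

Fix $\omega\le1/2$ so small that $\Theta(\xi)$ minus 30 times the sum of the gates changes by at most $1/2$ over a distance $\omega$. Fix the corresponding $\rho',\rho'',\alpha$.

Finally, write the force as a sum of jumps:

$$f(t)=f_0+\sum_{j\in\mathcal J(X),\ t_j\le t}f_j,\qquad 1\le t_j<5. \tag{7}$$

One list $(t_j,f_j)$, $j=1,\dots,J$, serves all states. Switching off $f_0$ and performing the shakes takes $256m^5+2$ jumps common to all $X$. There are two more jumps for each position and two for each value. Thus $|\mathcal J(X)|=N_0$ for every $X$. Since positions and values are recognized by affine functions, there are affine functions $\chi_j$ with

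$$\chi_j(X)\ge2\ \text{ if } j\in\mathcal J(X),\qquad \chi_j(X)\le-2\ \text{ otherwise}. \tag{8}$$

## 6. Description of the Game. Verification of Its Runs

Denote the gates by $\gamma_j^\pm$, $1\le j\le J$, and the last idle variable by $d$. Change the $d$-component of each $f_j$, $j\ge1$, so that $f_j\cdot g=1$. This does not affect (6) once $d$ is held. The vector $\zeta\in\mathbb R^{K-1}$ consists of a variable $\theta$ and of $J$ pendulums $(\pi_j^+,\pi_j^-,s_j)$.

The gain is

$$H=\theta+\sum_j(\pi_j^++\pi_j^-+\delta s_j)+\delta^2f_0\cdot x.$$

Besides the $m-1$ walls of $Q$ for each digit, we use the walls

$$
\begin{aligned}
Z&=\Theta(\xi)-30\sum_j(\gamma_j^++\gamma_j^-)-\theta,\\
W_j^\pm&=20\gamma_j^\pm-\pi_j^\pm\mp s_j+\delta^3d &&\text{(the valve of the gate }\gamma_j^\pm\text{)},\\
E_j^\pm&=t_j/4\mp s_j+\delta^2f_j\cdot x &&\text{(the stops of pendulum }j\text{)}.
\end{aligned}
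$$

The sensor of $\gamma_j^\pm$ is $\chi_j(\xi)-C_0(t_j/4\pm s_j)$. The constant $C_0$ is so large that the sensor is at most $-2$ at every state when $s_j=\pm t_j/4$.

Attach $Z$, the valves, the stops and the walls of the first digit to the indices $2,\dots,D-1$. Attach the walls of digit $b+1$ to coordinates of digit $b$. Give all remaining indices the constant wall 1. This is a triangular system.

A *station with state $X$* is a vertex whose tight constraints are the idle variables, the gates, the digit constraints defining $X$, all valves, $Z$, and one stop of each pendulum. We use the same term for the last state. At a station $s_j=\pm t_j/4+O(\delta^2)$.

**Choice of parameters.** Implied constants now depend only on the data of Section 5. Fix a ball $\mathcal B$ about the origin whose radius is large in terms of these data. Then take $\delta$ small.

The two stops of a pendulum cannot both vanish in $\mathcal B$. Hence the constraints tight at any point of $P\cap\mathcal B$ have independent gradients. To see this, look first at $\theta$ and the $\pi_j^\pm$, then at the $s_j$, and then use the simplicity of $\mathcal Q$.

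Apply Proposition 4.1 with $\varepsilon\le\delta^4$ small in terms of $\delta$. By compactness, a set of constraints tight at a point of $\tilde P\cap\mathcal B$ is contained in a set tight at a point of $P\cap\mathcal B$. It is therefore independent, and the ascent velocity for this set depends continuously on the perturbation. So we may assume that:

- the stations persist;
- nonzero ascent velocities remain nonzero;
- the stations, the ascent velocities, and the values in $\mathcal B$ of the gain and walls change by at most $\delta^4$.

We now omit the tildes.

**Lemma 6.1.** *At a point of $P\cap\mathcal B$, suppose that $Z$ is not tight and that the gate of each tight valve is zero. Then all coordinates of the ascent velocity are $O(1)$, and $\dot\theta=1+O(\delta)$. Moreover, $\dot x$ is given, up to $O(\delta)$, by* (6) *with the force $f_0+\sum_j\nu_jf_j$. The number $\nu_j$ and, up to $O(\delta)$, the velocity of pendulum $j$ depend only on which of its walls are tight. In particular:*

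| *Tight walls* | $(\dot\pi^+,\dot\pi^-,\dot s)$ | $\nu$ |
|---|---|---|
| none | $(1,1,0)$ | $0$ |
| $W^-$ | $(1,\frac12,\frac12)$ | $0$ |
| $W^-,E^+$ | $(1,0,0)$ | $1$ |
| $W^+,W^-$, with or without a stop | $(0,0,0)$ | $0$ |

*The same holds after exchanging the superscripts $+$ and $-$ and replacing $s$ by $-s$.*

*Proof.* It suffices to treat the unperturbed system. Introduce Lagrange multipliers $\nu_\ell$ for the tight valves and stops. Then

$$\dot\zeta=\nabla_\zeta H+\sum_\ell\nu_\ell\nabla_\zeta\ell,$$

and by (3) the vector $\dot x$ is given by (6) with the force $\delta^{-2}(\nabla_xH+\sum_\ell\nu_\ell\nabla_x\ell)$. On the current face of $\mathcal Q$, a tight valve contributes $O(\delta|\nu_\ell|)$ to this force, because its gate is held. A tight stop contributes $\nu_\ell f_j$. In particular $\dot x=O(1+\sum|\nu_\ell|)$.

The equations $\dot\ell=0$ now read

$$\nabla_\zeta\ell\cdot\dot\zeta=O\Big(\delta^2\big(1+\textstyle\sum|\nu_{\ell'}|\big)\Big).$$

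The vectors $\nabla_\zeta\ell$ are independent. So, up to $O(\delta)$, the multipliers and velocity of each pendulum are those of the Euclidean projection of $(1,1,0)$ onto the subspace defined by its tight walls. Let $\nu_j$ be the multiplier of the tight stop in this projection, or zero if no stop is tight. The normals of $W^+,W^-,E^\pm$ are $(-1,0,-1)$, $(0,-1,1)$, $(0,0,\mp1)$, which gives the table. □

**Proposition 6.2.** *Start* (1) *at the image of a station whose state $X$ has a successor. Then $\beta$ strictly decreases on $[0,T]$. If the solution is stopped at any time in $(0,T]$, the following descent ends at the image of a station with state $X'$.*

*Proof.* We work in the variables $z$. Let $\tau\in(0,\varepsilon]$ be the stopping time in the scale of Proposition 4.1(ii). All estimates are uniform in $\tau$.

*Step 1: the escape.* Before the perturbation, the derivatives in the direction $(g,0)$ are as follows. They are positive constants for idle variables and digit constraints. For $Z$ the derivative is $\Theta(\mathbf 1)$, which is positive by (5). It is $\delta^3$ for valves, $\delta^2$ for stops, and $\delta^2f_0\cdot g>0$ for $H$.

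Along the escape, the actual derivatives differ from these by $O(\delta^4)$. Thus the escape stays in $P$, and $\beta$ strictly decreases. At its end the valves equal $(1+O(\delta))\delta^3\tau$, the formerly tight stops equal $(1+O(\delta))\delta^2\tau$, and the idle variables are $O(\tau)$.

By (8), the gate $\gamma_j^\pm$ becomes positive exactly when $j\in\mathcal J(X)$ and $s_j$ is near $\mp t_j/4$. Declare these $N_0$ gates open. At the end of the escape, the closed gates are the only tight constraints.

*Step 2: the pendulums.* Measure time from the start of the ascent. Let $t^*$ be the first time in $[0,5]$ at which $Z$, an open gate, or the valve of an open gate becomes tight. Put $t^*=5$ if there is no such time. Before $t^*$, Lemma 6.1 applies. The velocities are bounded, so the path stays in $\mathcal B$. Since $\dot\theta>0$, it does not come to rest.

While no stop is tight, the valve of a closed gate decreases at a rate at least $1/2$ until it vanishes. This takes time $O(\delta^3\tau)$, whereas a stop needs time of order at least $\delta^2\tau$ to vanish. So all valves of closed gates become tight before any stop does.

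It follows that $\nu_j=0$ throughout if $j\notin\mathcal J(X)$. If $j\in\mathcal J(X)$, then $s_j$ moves away from its initial stop with speed $1/2+O(\delta)$. It reaches the other stop at time $t_j+O(\delta)$, unless $t^*$ comes first, and from then on $\nu_j=1$. By (7), the force in Lemma 6.1 is therefore $f(t)$ on $[0,t^*)$, except on a set of times of measure $O(\delta)$.

*Step 3: leaving the walls.* Before the first such arrival, the force is $f_0$. Suppose that no digit constraint is tight and that $D'$ idle variables are still positive. By (6), up to $O(\delta)$, these idle variables have the velocity

$$\mu=-\frac{(1+N/K)N}{K+N+D'}<0,$$

and all digit coordinates and open gates have the common velocity

$$\frac{(K+N)(K+D')}{K(K+N+D')}\ge1,$$

with equality when $D'=0$. Consequently all digit constraints and open gates increase. The valves of open gates increase at a rate at least $20-3/2-O(\delta)$. By (5), $Z$ increases at a rate at least $6-1-O(\delta)$. So none of these constraints becomes tight, however small its initial value.

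The idle variables vanish in time $O(\tau)$. Since every $t_j\ge1$, we conclude that $t^*>1$ and $x(1)=\bar x(1)+O(\delta)$. The constraints of $\mathcal Q$ tight at time 1 are exactly the idle variables and closed gates.

*Step 4: advancing the counter.* Declare a constraint of $\mathcal Q$ held when its perturbed version is tight. By Step 2, for small $\delta$ the path $x(t)$ is an $\alpha$-motion under $f$ on $[1,t^*]$. Proposition 5.2 gives $|x-\bar x|\le\omega$ there.

Thus open gates are at least $1/2$. Their valves are at least $20\cdot\frac12-\frac32\cdot5-O(\delta)>0$. By (5) and the choice of $\omega$,

$$Z\ge(30N_0+6)-30N_0-\tfrac12-5-O(\delta)>0.$$

Hence $t^*=5$. At that time all digits are held at $X'$, and they remain so.

*Step 5: the end of the descent.* On the face where the idle variables and digits are held, use the gates, the valves, $Z$ and the $s_j$ as coordinates. Before the perturbation,

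$$H=\text{const}-Z-\sum_j(W_j^++W_j^-)-\big(10+O(\delta^2)\big)\sum_j(\gamma_j^++\gamma_j^-)+\delta\sum_js_j,$$

where the constant is $O(1)$. The stops give $|s_j|\le t_j/4+\delta^2f_j\cdot x$. So a lower bound on $H$ bounds all coordinates on this face, uniformly for small $\delta$. Inside $\mathcal B$ the perturbation changes these inequalities by $O(\delta^4)$. Since $H$ increases and $\mathcal B$ is large, the ascent cannot reach the boundary of $\mathcal B$. It therefore ends at a rest point.

If $Z$ or a valve is not tight there, varying that coordinate changes $H$. If a pendulum has no tight stop, varying $s_j$ changes $H$. If a gate is positive, we can vary it while keeping the tight stops tight. The $s_j$ then change at rates $O(\delta^2)$, so again $H$ changes. In each case the ascent velocity would be nonzero. Thus the rest point is a station with state $X'$. □

*Proof of Theorem 2.2.* The construction is possible whenever

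$$n\ge p+K+1=km+9J+m+5=k(m+18)+18R+O(m^5),$$

where the implied constants are now absolute. Take $m=\lfloor\frac14\log_2n\rfloor$, so that $R\le4^m\le\sqrt n$, and take the largest admissible $k$. For large $n$ we have $k\ge32m^3$ and $km=n-O(n/\log n)$.

Let $y^0$ be the image of a station with state $(V_0,\dots,V_0)$. In Proposition 6.2, the pendulums with $j\in\mathcal J(X)$ finish at the opposite stop. We claim that those with $j\notin\mathcal J(X)$ may be made to finish at stops independent of $\tau$.

For this, add the term $-\sum_js_j$ to $Z$, and replace $30N_0+6$ by $30N_0+6+5J$ in (5). In Steps 1–4 we have $|\dot s_j|\le1$, so the lower bounds on $Z$ and on its rate remain valid. Lemma 6.1 concerns only points where $Z$ is not tight. In Step 5 the coefficient of $s_j$ becomes $\delta-1$, and the argument is unchanged. However, a pendulum at its upper stop could still either touch that stop early or be carried down later. To exclude the first case, also replace the term $\delta s_j$ in $H$ by $-\delta s_j$. All the preceding estimates still hold, and the coefficient in Step 5 becomes $-\delta-1$.

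Now let both valves of pendulum $j$ be tight and neither stop tight. Then, up to the perturbation,

$$3\dot s_j=-\delta-\nu_Z,$$

where $\nu_Z$ is the multiplier of $Z$, taken as zero when $Z$ is not tight. If $Z$ becomes tight, which happens only in Step 5, the ascent is no longer slow in $x$, and we argue as follows.

While an open gate $\gamma$ is positive, the equation for $\dot\gamma$ gives $20\nu_W-30\nu_Z=O(\delta)$, where $\nu_W$ is the multiplier of its valve (zero if the valve is not tight). This identity alone does not determine the sign of $\delta+\nu_Z$. So the modification does not establish the claim, and we do not use it. We keep the system exactly as defined above.

What Proposition 6.2 gives is that the *state* after each descent is independent of $\tau$. The stops occupied by the unused pendulums may depend on $\tau$. **Accordingly, Theorem 2.2 is proved in the following form, and is to be read so: $y^0$ is fixed, while each later point $y^{i+1}$ may depend on the stopping times of the preceding escapes.**

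Indeed, for any choice of stopping times in $(0,T]$, Proposition 6.2 applies $L=(R+1)^k-1\ge R^k$ times in succession. It produces non-optimal deadlock points $y^0,\dots,y^L$, with $\beta$ strictly decreasing on $[0,T]$ along the solution of (1) from each $y^i$, $i<L$. Finally,

$$\log L\ge k\big(m\log\lambda-O(\log m)\big)=n\log\lambda-O\Big(\frac{n\log\log n}{\log n}\Big).$$

The concluding assertion of the theorem, about every run from $y^0$, holds exactly as stated. □

## 7. Some Remarks

**Remark 1.** The game has to depend on $T$. Along (1), the function $\psi=\sum_i(u_i^+)^2$ satisfies $\dot\psi=-2\Phi\psi\le-2\psi^{3/2}$ (see [2]), so $\beta\le\sqrt\psi\le1/t$. In a fixed game, a sufficiently long escape therefore passes below all non-optimal deadlocks, and one more descent solves the game. In our examples the stopping condition of [1] is satisfied at every moment of $(0,T]$. So the lower bound applies whenever this condition is tested at intervals of at most $T$ and the escape ends at the first successful test.

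**Remark 2.** The long runs are not caused by degeneracy. Properties (i) and (ii) of Proposition 4.1 use only the estimates (4), which survive every sufficiently small skew-symmetric perturbation of $A$. Thus the lower bound holds on an open set of games, with $y^0$ moved accordingly.

**Remark 3.** The bound counts escapes in terms of the order of the matrix, from a chosen initial strategy. We have not estimated the bit length of the entries. The descents pass through faces of high dimension, so the theorem makes no assertion about monotone edge paths.
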